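# The Lasso without Randomization: a Lower Bound on the Number of Dot Products in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a large-scale Lasso solver is often measured in dot products. Stochastic Frank-Wolfe methods try to reduce it by examining a random part of the gradient at each iteration. It is natural to ask how much a deterministic rule could save.

In this paper, we answer this question for $p$ unit-norm predictors, unit $\ell_1$ radius and accuracy $1/p\le\varepsilon\le c$, where $c$ is a small constant. We consider deterministic solvers that access the data only through exact dot products between linear combinations of the predictors and the response, and prove that they need $\Omega(p\,\varepsilon^{-1/3})$ such products. The hard instances have $p+1$ samples and bounded spectral norm. On this class, a known full-gradient method attains the bound up to a constant. For arbitrary unit-norm predictors, we attain it up to a factor $\log^{4/3}p$. A standard randomized method solves the hard instances, in expectation, with $O(\varepsilon^{-1}\log p)$ dot products.

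## 1 Introduction

The Lasso [1] is routinely applied to problems with millions of predictors, where even one gradient is expensive. Frandi, Ñanculef, Lodi, Sartori and Suykens [2] proposed a Frank-Wolfe (FW) method that computes only a random sample of the gradient coordinates. They compared it with solvers such as cyclic Coordinate Descent [3], using the number of dot products as a machine-independent cost, and observed large savings.

This raises two questions. How far can the number of dot products be reduced, and is randomness needed to reduce it? A deterministic solver could also skip coordinates, screen predictors or test many of them at once by adding them together. Classical lower bounds do not limit such savings, because they give the solver an entire gradient for the price of one query.

Our contributions, for unit-norm predictors and unit radius, are the following.

- We prove that every deterministic solver based on dot products needs $\Omega(p\,\varepsilon^{-1/3})$ of them when $1/p\le\varepsilon\le c$ (Theorem 1). This is our main result. To our knowledge, no superlinear bound in $p$ was previously available in this range. The instances have $p+1$ samples and bounded spectral norm, and on this class the bound is tight up to a constant.
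- We show that, in the same range, the bound is tight up to a factor $\log^{4/3}p$ with no assumption on the spectral norm (Theorem 2).
- We observe that a standard randomized method solves the hard instances in expectation with $O(\varepsilon^{-1}\log p)$ dot products (Proposition 2). Randomization therefore saves a factor $\Omega(p^{1/3}/\log p)$ throughout the range.

All these results count dot products. They make no claim about running time.

#### Structure of the Paper

Section 2 defines the cost model and reviews earlier work. Section 3 recalls the known rates. Section 4 constructs the hard instances, and Section 5 examines the sharpness of the bound. Section 6 concludes. The two theorems are proved in the Appendix.

## 2 The Lasso Problem

### 2.1 Formulation

Let $X\in\mathbb R^{m\times p}$ have columns $z_1,\dots,z_p$, and let $y\in\mathbb R^m$. We consider
$$
f^*=\min_{\|\alpha\|_1\le1}f(\alpha),\qquad f(\alpha)=\tfrac12\|X\alpha-y\|^2. \tag{1}
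$$
Unmarked norms are Euclidean for vectors and spectral for matrices. An instance is *standardized* if $\|z_i\|=1$ for every $i$. In this case $L=\|X\|^2$ lies between $1$ and $p$. A general radius $\delta$ reduces to (1) on replacing $\varepsilon$ by $\varepsilon/\delta^2$.

### 2.2 Counting Dot Products

A *dot product query* specifies $(u,u_0),(v,v_0)\in\mathbb R^{p+1}$ and returns the exact value of
$$
(Xu+u_0y)^T(Xv+v_0y). \tag{2}
$$
A solver knows $p$, $\varepsilon$ and the class of instances. It makes queries adaptively and returns a vector $\hat\alpha$. All other computation is free. It *solves* the instance if $\hat\alpha$ is feasible and $f(\hat\alpha)\le f^*+\varepsilon$.

The correlation $z_i^T(y-X\alpha)$ used in [2, 3] is one query. So is a value of $f$, a directional derivative or an entry of $X^TX$. A gradient costs $p$ queries, and $O(p^2)$ queries determine $f$. The model does not allow the solver to read individual entries of $X$.

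### 2.3 Related Work

With full gradients, the accelerated method with an entropy regularizer solves standardized instances in $O(\sqrt{\log p/\varepsilon})$ iterations [4]. Ouyang [5] recently obtained $O((L/\varepsilon)^{1/3})$ iterations. Loginov *et al.* [6] prove the same rate and a matching lower bound on the number of gradients. Such a bound does not show that each gradient must be paid for in full.

Queries of the form (2) are vector-matrix-vector queries [7] to a Gram matrix, and they are closely related to exact function values. Deterministic lower bounds for exact values on Euclidean balls were proved by Kerger [8] for Lipschitz convex functions and by Wu *et al.* [9] for smooth convex functions. Peng *et al.* [10] study the price of determinism in nonconvex problems.

The closest lower bound is that of Dorn *et al.* [11]. They show that quadratics with a minimizer in a Euclidean ball of radius $R$ require order $p\min\{p,\sqrt{LR^2/\varepsilon}\}$ values, even with randomization. The largest Euclidean ball inside our feasible set has $R=p^{-1/2}$, so this yields no more than order $p$ when $\varepsilon\ge1/p$. Randomized methods in $\ell_1$ geometry can in fact depend only logarithmically on $p$ [12, 13]. Our proof must therefore use determinism.

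## 3 Frank-Wolfe Optimization

Each FW iteration finds the predictor most correlated with the residual and performs a line search towards the corresponding vertex. On standardized instances, the error after $T$ iterations is $O(1/T)$ [14]. The method thus uses $O(p/\varepsilon)$ dot products and activates $O(1/\varepsilon)$ predictors. Up to a constant, $\varepsilon\ge1/p$ is the range in which this sparsity guarantee is informative.

The method of [2] searches among $\kappa$ random predictors. The rate stated there does not depend on $\kappa$, but Kerdreux *et al.* [15] identified a problem in its proof and established $O(p/(\kappa T))$ for a bounded initial gap. The guaranteed cost is then again $O(p/\varepsilon)$.

Our benchmark is the following faster rate.

**Proposition 1** ([5], Theorem 3.5). *Given $X^Ty$, a bound $L\ge\|X\|^2$ and $T\ge5$, a deterministic algorithm uses $T$ products with $X^TX$ and returns a feasible point with error at most $27L/((T+1)^2(T-2))$.*

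In our model, this algorithm costs $O(p(L/\varepsilon)^{1/3})$ dot products for $\varepsilon\le L$.

## 4 A Lower Bound for Deterministic Solvers

We use a resisting oracle [16] that builds a tridiagonal chain [17] of length $k$, adding one link after every $p/20$ queries. For the solution to have small $\ell_1$ norm, the chain directions $x_t$ must be very close to coordinate vectors.

The solver makes far more than $p$ queries, so a new direction cannot simply be chosen orthogonal to all of them. We treat recent and old queries separately.

- **Recent queries.** A subspace of small codimension contains a vector at a small angle from some coordinate axis, a fact familiar from the theory of widths [18]. We can therefore hide the link into $x_t$ by using $x_t+\xi_t$ in its place. The error $\xi_t$ may be dense and of constant length. We compensate by letting the next link leave along the reflected vector $x_t-\xi_t$, so that the cross terms cancel.
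- **Old queries.** These were made before either end of the link was drawn. The link has a small projection on their span, and we subtract that projection.

### 4.1 The Adversary

Write $u\vee v=uv^T+vu^T$, and equip symmetric matrices with the product $\langle M,M'\rangle=\operatorname{tr}(MM')$. Let $k$ be a positive multiple of $40$ with $k^3\le p$. Put $r=2k^2$ and $S=\operatorname{diag}(\sqrt2,1,\dots,1)$. The instance will be determined by a symmetric matrix $A$ through
$$
X^TX=\tfrac12SAS,\qquad X^Ty=\frac{Se_1}{2r},\qquad \|y\|^2=\frac1{2k^3}. \tag{3}
$$
In the variable $v=rS\alpha$, the objective becomes
$$
f(\alpha)=\frac{G(v)+2k}{2r^2},\qquad G(v)=\tfrac12v^TAv-e_1^Tv. \tag{4}
$$
Each query is a known affine function of $A$. We identify it with a symmetric matrix $M$, whose answer is $\langle M,A\rangle$.

Fix a deterministic solver making at most $(k/40)\lfloor p/20\rfloor$ queries. If the answers fit no admissible instance, we let it stop and return $0$. Divide its queries into phases of length $\lfloor p/20\rfloor$. The output $\hat v=rS\hat\alpha$ is known by the end of phase $k/40$, and later phases contain no solver queries.

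**Algorithm 1: the adversary.** Set $x_1=e_1$, $\xi_1=0$ and $A_1=2I-e_1e_1^T$. Let $\mathcal M_0$ be the space of diagonal matrices. Throughout,
$$\varphi_t=x_t-\xi_t,\qquad \psi_t=x_t+\xi_t,$$
and $\Pi_t$ is the orthogonal projector onto $\mathcal M_t$. For $t=1,\dots,k-1$:

1. Answer the queries of phase $t$ according to $A_t$. Count $x_tx_t^T$ as an additional query of this phase.
2. Let $R_t$ be the projector onto the orthogonal complement of $\{x_s,\xi_s,A_tx_s:s\le t\}$. Include $\hat v$ in this set if the solver has stopped.
3. Let $P_t$ be the orthogonal projector onto the space of all $\psi\in\operatorname{range}R_t$ such that $\langle M,(I-\Pi_{t-1})(\varphi_t\vee\psi)\rangle=0$ for every query $M$ of phase $t$.
4. Draw $j=j_{t+1}$ uniformly among the indices with $\|P_te_j\|^2\ge4/5$, and an independent uniform sign $\sigma_{t+1}$. Set
$$
x_{t+1}=\sigma_{t+1}\frac{R_te_j}{\|R_te_j\|},\qquad \psi_{t+1}=\frac{P_tx_{t+1}}{\|P_tx_{t+1}\|^2},\qquad \xi_{t+1}=\psi_{t+1}-x_{t+1}.
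$$
5. Set $Y_t=\varphi_t\vee\psi_{t+1}$, $E_t=\Pi_{t-1}Y_t$ and $A_{t+1}=A_t-Y_t+E_t$.
6. Let $\mathcal M_t$ be spanned by $\mathcal M_{t-1}$, the queries of phase $t$, and all matrices $x_t\vee w$ with $w\in\mathbb R^p$.

The final matrix is $A=A_k$.

### 4.2 Analysis

Let $\mathcal F_t$ be generated by the draws that produce $x_2,\dots,x_t$. Since the solver is deterministic, $A_t$, $R_t$, $P_t$ and $\mathcal M_t$ are $\mathcal F_t$-measurable. We start with the basic properties of the construction.

**Lemma 1.** *Algorithm 1 is well defined and has the following properties.*

*(i) The $x_t$ are orthonormal. The $\xi_t$ are orthogonal to each other and to every $x_s$, and $\|\xi_t\|^2\le1/4$.*

*(ii) The matrix $A$ agrees with every answer given and has the same diagonal as $A_1$.*

*(iii) For $w\in\{x_{t+1},\psi_{t+1},\varphi_{t+1}\}$ and every $\mathcal F_t$-measurable matrix $B$,*
$$
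\mathbb E\big[\|Bw\|^2\mid\mathcal F_t\big]\le\frac{25}{p}\|B\|_F^2. \tag{5}
$$

*(iv) We have $\mathbb E\|x_{t+1}-\sigma_{t+1}e_{j_{t+1}}\|^2\le12k/p$.*

*Proof.* The range of $R_t$ has codimension at most $3t+1<3k$. That of $P_t$ has codimension at most $3k+p/20\le p/10$. Hence $\sum_j(1-\|P_te_j\|^2)\le p/10$, and at least $p/2$ indices are eligible in step 4.

(i) Since $P_tR_t=P_t$, we have $\|P_tx_{t+1}\|^2\ge4/5$. Thus $x_{t+1}^T\psi_{t+1}=1$ and $\|\psi_{t+1}\|^2\le5/4$. This gives $\xi_{t+1}\perp x_{t+1}$ and $\|\xi_{t+1}\|^2\le1/4$. Both vectors lie in the range of $R_t$, so they are orthogonal to the earlier ones.

(ii) The increment $A_{t+1}-A_t=-(I-\Pi_{t-1})Y_t$ is orthogonal to $\mathcal M_{t-1}$. By step 3, it is also orthogonal to the queries of phase $t$.

(iii) We have $\|Bx_{t+1}\|^2\le\frac54\|BR_te_j\|^2$ and $\|B\psi_{t+1}\|^2\le\frac{25}{16}\|BP_te_j\|^2$. Each index has probability at most $2/p$, so (5) holds for these two vectors with constants $5/2$ and $25/8$. Apply the triangle inequality to $\varphi_{t+1}=2x_{t+1}-\psi_{t+1}$.

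(iv) The squared distance is $2-2\|R_te_j\|\le2\|(I-R_t)e_j\|^2$. Its expectation is at most $2\cdot(2/p)\cdot3k$. ∎

We can now state the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $1/p\le\varepsilon\le c$, and consider a deterministic solver making at most $c\,p\,\varepsilon^{-1/3}$ dot product queries. There is a standardized instance with*
$$m=p+1,\qquad \|X\|^2\le20,\qquad \|y\|^2\le C\varepsilon$$
*on which its output, feasible or not, satisfies $f(\hat\alpha)>f^*+2\varepsilon$.*

*This remains true if the solver is given $X^Ty$ and $\|y\|$, and each query may return an arbitrary linear functional of $X^TX$.*

The proof is in the Appendix. Its main task is to show that the corrections $E_t$ preserve convexity and the structure of the chain. Their typical size is bounded only by $O(\sqrt{k/p})$, which can be much larger than the smallest eigenvalue of the chain, of order $k^{-2}$.

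Since feasibility of the output is not required, the theorem also applies to minimizing $f(\alpha)+\lambda\|\alpha\|_1$ to accuracy $\varepsilon$ when $0\le\lambda\le\varepsilon$. Indeed, the optimum of that problem is at most $f^*+\varepsilon$.

Combining Theorem 1 with Proposition 1 gives the exact order.

**Corollary 1.** *For $1/p\le\varepsilon\le c$, the deterministic dot product complexity of standardized instances with $\|X\|^2\le20$ and unrestricted $m$ is $\Theta(p\,\varepsilon^{-1/3})$.*

On this class, no deterministic rule for skipping, screening or pooling predictors improves on the best full-gradient method by more than a constant factor in the worst case.

## 5 Sharpness of the Bound

### 5.1 Correlated Predictors

When predictors are strongly correlated, $L$ can be of order $p$, and Proposition 1 loses a factor $p^{1/3}$. We show that this loss is avoidable.

Let $Z=[X,-X]$ and $F(w)=\frac12\|Zw\|^2-y^TZw$. Up to an additive constant, (1) is the minimization of $F$ over the simplex $\Delta\subset\mathbb R^{2p}$. For a subspace $U$ with orthogonal projector $P_U$, define
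$$
F_U(w)=\tfrac12\|P_UZw\|^2-y^TZw\le F(w).
$$
Suppose $Z^Ty$ is known and $U$ is spanned by vectors $Zw_s$ for which $Z^TZw_s$ has been computed. Then $F_U$ is known explicitly. We use it in place of the linear model of FW.

**Algorithm 2: one stage.** The input is $h\le1/2$, a subspace $U_0$ and a point $\bar w\in\Delta$ with $Z\bar w\in U_0$ and $F(\bar w)-\min_\Delta F_{U_0}\le h$. Set $\mu=h/(4\ln2p)$ and $\Lambda=5\ln2p$. Let $T=2^\ell$ be the least power of two with $T^3\ge1024(\ell+2)^2\Lambda^2/h$. For $t=0,\dots,T$:

1. Let $w_t$ minimize $F_{U_t}(w)+\mu\sum_jw_j\ln(2p\,w_j)$ over $\Delta$.
2. Compute $Z^TZw_t$ with $p$ dot products, and set $U_{t+1}=U_t+\operatorname{span}(Zw_t)$.
3. Replace $\bar w$ by a minimizer of $F$ on the segment $[\bar w,w_t]$.

Step 3 needs no further queries, since $F=F_{U_{t+1}}$ on the segment.

**Theorem 2.** *For $p\ge2$ and $0<\varepsilon\le1$, every standardized instance can be solved deterministically with*
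$$O\big(p\,\min\{p,\ \varepsilon^{-1/3}\log^{4/3}p\}\big)$$
*dot products.*

The proof, given in the Appendix, repeats Algorithm 2 with $h$ halved each time. The lower model and the line search inequality follow Ouyang [5]. Combining a learned matrix model with entropy regularization and a dyadic decomposition follows the approach of Karmarkar, O'Carroll and Sidford [19] to matrix games.

### 5.2 The Effect of Randomization

The next statement combines standard tools: exponentiated gradient [20], random directional derivatives [12] and self-bounding losses [21]. We include it for comparison and claim no novelty for it.

**Proposition 2.** *Given $\|y\|$ and $L\ge\|X\|^2$, a randomized solver returns a feasible point with expected error at most $\varepsilon$ after $T=\lceil8L(\varepsilon+\|y\|^2)\varepsilon^{-2}\ln2p\rceil$ dot products.*

*Proof.* At the iterate $\alpha_t$, draw $s$ uniformly from $\{\pm1\}^p$ and set $g_t=(s^T\nabla f(\alpha_t))s$. This takes one query. Given $\alpha_t$, the estimate is unbiased and $\mathbb E\|g_t\|_\infty^2=\|\nabla f(\alpha_t)\|^2\le2Lf(\alpha_t)$.

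Exponentiated gradient on the $2p$ vertices, with step $\lambda$, guarantees for an optimum $\alpha^*$ that
$$
\sum_{t\le T}g_t^T(\alpha_t-\alpha^*)\le\frac{\ln2p}{\lambda}+\frac\lambda2\sum_{t\le T}\|g_t\|_\infty^2 .
$$
The average expected error $\bar h$ therefore satisfies $\bar h\le\ln(2p)/(\lambda T)+\lambda L(\bar h+f^*)$. Take $\lambda=\varepsilon/(4L(\varepsilon+\|y\|^2))$ and use $f^*\le\|y\|^2/2$. This gives $\frac34\bar h\le\frac58\varepsilon$. Return the average iterate. ∎

On the instances of Theorem 1, the cost is $O(\varepsilon^{-1}\log p)$. Table 1 collects the bounds.

| Approach | Randomized | Dot products |
|---|---|---|
| Frank-Wolfe [14] | No | $O(p/\varepsilon)$ |
| Subsampled Frank-Wolfe [2, 15] | Yes | $O(p/\varepsilon)$ |
| Accelerated gradient [4] | No | $O(p\sqrt{\log p/\varepsilon})$ |
| Ouyang [5] | No | $O(p(L/\varepsilon)^{1/3})$ |
| Theorem 2 | No | $O(p\,\varepsilon^{-1/3}\log^{4/3}p)$ |
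| **Any solver (Theorem 1)** | **No** | $\Omega(p\,\varepsilon^{-1/3})$ |
| Proposition 2, on the instances of Theorem 1 | Yes | $O(\varepsilon^{-1}\log p)$ |

*Table 1. Cost on standardized instances for $1/p\le\varepsilon\le c$. Randomized guarantees hold in expectation.*

## 6 Conclusions and Perspectives

For $1/p\le\varepsilon\le c$, the deterministic cost of the standardized Lasso is $p\,\varepsilon^{-1/3}$ dot products. This holds up to a constant when the spectral norm is bounded, and up to $\log^{4/3}p$ in general. The $O(p/\varepsilon)$ guarantee of subsampled FW can thus be improved without randomness, but any worst-case improvement beyond $p\,\varepsilon^{-1/3}$ in this model requires it.

Two cases are not settled here. For $\varepsilon<1/p$, our theorem gives only $\Omega(p^{4/3})$, by monotonicity. Also, our instances have $m=p+1$, and we do not know whether the same bound holds when $m$ is much smaller than $p$.

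## References

[1] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.

[2] E. Frandi, R. Ñanculef, S. Lodi, C. Sartori, J. A. K. Suykens. Fast and scalable Lasso via stochastic Frank-Wolfe methods with a convergence guarantee. arXiv:1510.07169, 2015.

[3] J. Friedman, T. Hastie, R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.*, 2010.

[4] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[5] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[6] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[7] C. Rashtchian, D. P. Woodruff, H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. *RANDOM*, 2020.

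[8] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[9] W. Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.

[10] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[11] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[12] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[13] P. Dvurechensky, A. Gasnikov, E. Gorbunov. An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394, 2018.

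[14] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[15] T. Kerdreux, F. Pedregosa, A. d'Aspremont. Frank-Wolfe with subsampling oracle. *ICML*, 2018.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[19] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[20] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 1997.

[21] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

## Appendix: proofs of Theorems 1 and 2

We write $\lesssim$ for an inequality up to an absolute constant. Decompose the final matrix of Algorithm 1 as
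$$
A=Q+E,\qquad Q=A_1-\sum_{t<k}Y_t,\qquad E=\sum_{t<k}E_t .
$$
Set $E_{<t}=\sum_{s<t}E_s$, which is $\mathcal F_t$-measurable, and $E_k=0$. Let $d_t=x_1+\dots+x_t$ and $D=[d_1,\dots,d_k]$. Every $v\in\mathbb R^p$ has a unique decomposition
$$
v=D\beta+v_\perp,\qquad v_\perp\perp x_1,\dots,x_k .
$$
With $a_t=x_t^Tv$ and $a_{k+1}=0$, the coefficients are $\beta_t=a_t-a_{t+1}$. Define
$$
N(v)=\|\beta\|^2+\|v_\perp\|^2 .
$$
This form is positive definite and satisfies $N(v)\le4\|v\|^2$.

**Lemma 2.** *For every $v$, we have $\frac12N(v)\le v^TQv\le4N(v)$.*

*Proof.* Put $\eta_t=\xi_t^Tv$ and $\eta_{k+1}=0$. For $t\le k$, let
$$\rho_t=(a_t-\eta_t)-(a_{t+1}+\eta_{t+1}).$$
Using $\eta_1=0$ and $(a_t-\eta_t)^2+(a_t+\eta_t)^2=2a_t^2+2\eta_t^2$, we obtain
$$
\|\rho\|^2=2\|a\|^2+2\|\eta\|^2-a_1^2-\sum_{t<k}v^TY_tv .
$$
Hence
$$
v^TQv=\|\rho\|^2+2\|v_\perp\|^2-2\|\eta\|^2 .
$$
Lemma 1(i) gives $\|\eta\|\le\|v_\perp\|/2$, and so $\|\rho-\beta\|\le2\|\eta\|\le\|v_\perp\|$. It follows that
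$$N(v)\le2\|\rho\|^2+3\|v_\perp\|^2\le2v^TQv,\qquad v^TQv\le2\|\beta\|^2+4\|v_\perp\|^2\le4N(v).\qquad∎$$

**Lemma 3.** *The corrections satisfy the following.*

*(i) $E_1=0$, $x_t^TE_tx_t=0$, and $E_tx_s=0$ for $s<t$.*

*(ii) $x_{t+1}^TEx_s=0$ for $s<t$, and $x_{t+1}^TEx_t=x_{t+1}^TE_tx_t$.*

*Proof.* (i) The matrix $E_1$ is the diagonal part of $e_1\vee\psi_2$. It vanishes because $\psi_2\perp e_1$. The matrix $Y_t-E_t$ is orthogonal to $x_tx_t^T$ by steps 1 and 3, and $x_t^TY_tx_t=0$. For $s<t$, it is orthogonal to all $x_s\vee w$, so $E_tx_s=Y_tx_s=0$.

(ii) Let $s\le t$. The vector $(A_t-E_{<t})x_s$ lies in the span of $\{x_i,\xi_i:i\le t\}$. By step 2, $x_{t+1}$ is orthogonal to this span and to $A_tx_s$. Thus $x_{t+1}^TE_{<t}x_s=0$. The remaining terms of $E$ are covered by (i). ∎

**Lemma 4.** *We have $\mathbb E\big[\|E\|_F+\|ED\|_F+\|D^TED\|_F\big]\lesssim\sqrt{k^3/p}$.*

*Proof.* Changing the sign $\sigma_{t+1}$ changes the signs of $x_{t+1}$, $\psi_{t+1}$ and $E_t$. An $\mathcal F_{t+1}$-measurable quantity that is odd in $\sigma_{t+1}$ has conditional mean zero given $\mathcal F_t$. Such quantities form martingale differences, so their second moments add.

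*Step 1: the matrix $E$.* Let $t\ge2$, and take an $\mathcal F_{t-1}$-measurable orthonormal basis $(M_i)$ of $\mathcal M_{t-1}$. It has at most $2kp$ elements. Apply (5) first to $\psi_{t+1}$ and then to $\varphi_t$:
$$
\mathbb E\|E_t\|_F^2=4\,\mathbb E\sum_i(\varphi_t^TM_i\psi_{t+1})^2\lesssim\frac1p\,\mathbb E\sum_i\|M_i\varphi_t\|^2\lesssim\frac kp . \tag{6}
$$
The same argument gives
$$
\mathbb E\|\Pi_{t-1}(x_t\vee x_{t+1})\|_F^2\lesssim k/p. \tag{7}
$$
Since $E_1=0$ and the $E_t$ are martingale differences, (6) and (5) imply
$$
\mathbb E\|E_{<t}\|_F^2\lesssim k^2/p,\qquad \mathbb E\|E_{<t}x_{t+1}\|^2\lesssim k^2/p^2 . \tag{8}
$$
The first bound, with $t=k$, controls $\|E\|_F$.

*Step 2: the matrix $ED$.* By Lemma 3(i), for $q\le k$,
$$
Ed_q=\sum_{t<q}E_{<t}x_{t+1}+\sum_{t<q}E_tx_{t+1}+\sum_{t\le q}E_tx_t .
$$
The terms of the first and third sums are odd in $\sigma_{t+1}$. By (6) and (8), both sums have second moment $\lesssim k^2/p$.

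The middle terms $g_t=E_tx_{t+1}$ are even in $\sigma_{t+1}$, and need a different argument. For $t\ge2$ and an $\mathcal F_{t-1}$-measurable vector $w$,
$$
|w^Tg_t|=\big|\varphi_t^T\,[\Pi_{t-1}(w\vee x_{t+1})]\,\psi_{t+1}\big|\lesssim\big\|[\Pi_{t-1}(w\vee x_{t+1})]\,\varphi_t\big\| .
$$
The last vector is linear in $x_{t+1}$. Applying (5) to $x_{t+1}$ and then to $\varphi_t$ gives
$$
\mathbb E(w^Tg_t)^2\lesssim\frac1p\sum_{i=1}^p\mathbb E\big\|[\Pi_{t-1}(w\vee e_i)]\,\varphi_t\big\|^2\lesssim\frac1{p^2}\sum_{i=1}^p\mathbb E\|w\vee e_i\|_F^2\lesssim\frac{\mathbb E\|w\|^2}p . \tag{9}
$$
Sum the $g_t$ over even and odd $t$ separately. In either sum, the partial sum $w$ preceding $g_t$ is $\mathcal F_{t-1}$-measurable. Let $b$ be the largest second moment of any of these partial sums. Expanding $\|w+g_t\|^2$ and using (6) and (9), we get
$$b\lesssim k\big(\sqrt{b/p}+k/p\big),$$
and therefore $b\lesssim k^2/p$. Thus $\mathbb E\|Ed_q\|^2\lesssim k^2/p$ for each $q$, and $\mathbb E\|ED\|_F^2\lesssim k^3/p$.

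*Step 3: the matrix $D^TED$.* By Lemma 3(ii), the matrix $(x_s^TEx_t)_{s,t}$ is tridiagonal. Its off-diagonal entries are
$$
\omega_t=x_t^TE_tx_{t+1}=\tfrac12\langle\Pi_{t-1}(x_t\vee x_{t+1}),E_t\rangle .
$$
By (6), (7) and Cauchy-Schwarz, $\mathbb E|\omega_t|\lesssim k/p$.

The first diagonal entry is zero. For the others, let $j=j_{t+1}$ and write
$$x_{t+1}^TEx_{t+1}=\theta_t+\zeta_t,\qquad \theta_t=(E_t)_{jj}.$$
By Lemma 3(i),
$$
|\zeta_t|\le\|E_{<t}x_{t+1}\|+2\|x_{t+1}-\sigma_{t+1}e_j\|\,\|E_t\|_F .
$$
Hence $\mathbb E|\zeta_t|\lesssim k/p$, by (6), (8) and Lemma 1(iv).

Since $\mathcal M_{t-1}$ contains the diagonal matrices, $\theta_t=(Y_t)_{jj}=2(\varphi_t)_j(\psi_{t+1})_j$. Each index has probability at most $2/p$, so $\mathbb E\theta_t^2\lesssim1/p$. Also, $\theta_t$ is odd in $\sigma_{t+1}$. Every partial sum of the $\theta_t$ therefore has second moment $\lesssim k/p$. Finally,
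$$
|d_q^TEd_{q'}|\le\Big|\sum_{t<\min(q,q')}\theta_t\Big|+\sum_{t<k}\big(|\zeta_t|+2|\omega_t|\big).
$$
It follows that $\mathbb E\|D^TED\|_F\lesssim k\sqrt{k/p}+k^3/p\lesssim\sqrt{k^3/p}$. ∎

**Lemma 5.** *With probability at least $1/2$, the vector $\bar v=d_1+\dots+d_k$ satisfies $\|\bar v\|_1\le9k^2$.*

*Proof.* With $\sigma_1=j_1=1$, write
$$
\bar v=\sum_{t\le k}(k-t+1)\sigma_te_{j_t}+\sum_{t\le k}(k-t+1)(x_t-\sigma_te_{j_t}).
$$
The first sum has $\ell_1$ norm at most $k^2$. The second is a sum of martingale differences. By Lemma 1(iv), its expected squared Euclidean norm is at most $12k^4/p$. Its expected $\ell_1$ norm is therefore at most $\sqrt{12}\,k^2<4k^2$. Apply Markov's inequality. ∎

**Proof of Theorem 1.** Let $C_0\ge400$ be a sufficiently large constant, and let $k$ be the largest multiple of $40$ with $C_0k^3\le1/\varepsilon$. For small $\varepsilon$, this $k$ is positive and of order $\varepsilon^{-1/3}$. Moreover, $p\ge C_0k^3$. If $c$ is small enough, the solver respects the query budget of Section 4.1.

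For every $v$,
$$
|v^TEv|\le\big(\|E\|_F+\|ED\|_F+\|D^TED\|_F\big)N(v).
$$
By Lemma 4 and the choice of $C_0$, the factor in parentheses is at most $1/4$ with probability at least $3/4$. Fix an outcome for which this and the conclusion of Lemma 5 both hold. Lemma 2 then gives
$$
\tfrac14N(v)\le v^TAv\le5N(v)\qquad\text{for all }v. \tag{10}
$$

*The instance exists.* We have $e_1^Tv=\sum_t\beta_t$. If $\beta_t=0$ for all $t>q$, then (10) yields
$$
G(v)\ge\tfrac18N(v)-\sqrt{q\,N(v)}\ge-2q. \tag{11}
$$
Taking $q=k$ shows that the function $f$ in (4) is nonnegative everywhere. The $(p+1)\times(p+1)$ matrix specified by (3) is thus positive semidefinite, so it is the Gram matrix of some $[X,y]$ with $p+1$ rows.

By Lemma 1(ii), this instance is standardized and agrees with every answer. The solver therefore returns $\hat\alpha$ on it. By (10), $\|X\|^2\le\|A\|\le20$. By (3), $\|y\|^2\lesssim\varepsilon$.

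*The output is inaccurate.* Step 2 of Algorithm 1 makes $x_t$ orthogonal to $\hat v$ for $t>k/40$. Hence (11) gives $G(\hat v)\ge-k/20$.

On the other hand, $N(\bar v)=e_1^T\bar v=k$, so (10) gives $G(\bar v/5)\le-k/10$. The corresponding point $S^{-1}\bar v/(5r)$ is feasible by Lemma 5. Consequently,
$$
f(\hat\alpha)-f^*\ge\frac{k/20}{2r^2}=\frac1{160k^3}>2\varepsilon .
$$
The construction allowed arbitrary symmetric queries, and $X^Ty$ and $\|y\|$ were fixed in advance. This proves the last assertion as well. ∎

**Lemma 6.** *At the end of Algorithm 2, $Z\bar w\in U_{T+1}$ and $F(\bar w)-\min_\Delta F_{U_{T+1}}\le h/2$.*

*Proof.* The first claim follows by induction. Let $V_t$ be the minimum value in step 1. The regularization term lies in $[0,h/4]$, and the models increase with $t$. Hence $V_t$ is nondecreasing, and
$$
\min_\Delta F_{U_0}\le V_0\le V_T\le\min_\Delta F_{U_T}+h/4\le\min_\Delta F_{U_0}+5h/4. \tag{12}
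$$
For $s<t$, the optimality of $w_s$ gives
$$
V_t-V_s\ge\mu\,\mathrm{KL}(w_t\,\|\,w_s)\ge\mu\|\sqrt{w_t}-\sqrt{w_s}\|^2,
$$
where square roots are taken entrywise. By (12), the squared increments of $\sqrt{w_t}$ over any family of non-overlapping intervals sum to at most $\Lambda$.

Let $\pi_j=\max_t(w_t)_j$. We bound $\sum_j\pi_j$ by the Rademacher-Menshov argument. Each interval $[0,t]$ is a union of dyadic intervals, with at most one of each length. Thus $\sqrt{\pi_j}$ is at most $\sqrt{(w_0)_j}$ plus the sum, over the $\ell+1$ lengths, of the Euclidean norm of all dyadic increments of that length in coordinate $j$. Taking the Euclidean norm over $j$,
$$
\Big(\sum_j\pi_j\Big)^{1/2}\le1+(\ell+1)\sqrt\Lambda\le(\ell+2)\sqrt\Lambda .
$$

For $1\le t\le T$, write $(I-P_{U_t})Zw_t=\tau_tq_t$ with $\tau_t\ge0$. Here $q_t$ is a unit vector, or zero if $\tau_t=0$. The $q_t$ are orthogonal. Since $Zw_{t-1}\in U_t$,
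$$
\tau_t=q_t^TZ(w_t-w_{t-1})\le2\|\sqrt{w_t}-\sqrt{w_{t-1}}\|\Big(\sum_j\pi_j(q_t^TZe_j)^2\Big)^{1/2}.
$$
The columns of $Z$ have unit norm, so $\sum_t(q_t^TZe_j)^2\le1$. Cauchy-Schwarz now gives $\sum_t\tau_t\le2(\ell+2)\Lambda$. At least $T/2$ indices therefore satisfy $\tau_t\le4(\ell+2)\Lambda/T$. By the choice of $T$, these indices have $\tau_t^2\le hT/64$.

Suppose that $F(\bar w)>V_T+h/4$ at the end of the stage, and hence throughout it. Put $\gamma=16/T\le1$. Before step 3 of iteration $t$ we have $Z\bar w\in U_t$, so
$$
F\big((1-\gamma)\bar w+\gamma w_t\big)=F_{U_t}\big((1-\gamma)\bar w+\gamma w_t\big)+\frac{\gamma^2\tau_t^2}2\le F(\bar w)-\frac{\gamma h}4+\frac{\gamma^2\tau_t^2}2 .
$$
The inequality uses convexity, $F_{U_t}(\bar w)=F(\bar w)$ and $F_{U_t}(w_t)\le V_T$. Each of the $T/2$ indices above therefore decreases $F(\bar w)$ by at least $2h/T$. The final value is then at most $\min_\Delta F_{U_0}\le V_T$, a contradiction. Thus $F(\bar w)\le V_T+h/4$, and (12) completes the proof. ∎

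**Proof of Theorem 2.** The bound $O(p^2)$ follows by querying the whole Gram matrix. This covers $\varepsilon<p^{-3}$, so assume $\varepsilon\ge p^{-3}$.

Compute $Z^Ty$, let $\bar w$ be a vertex maximizing $y^TZw$, and compute $Z^TZ\bar w$. With $U_0=\operatorname{span}(Z\bar w)$, the input condition of Algorithm 2 holds for $h=1/2$. By Lemma 6, we may run a stage and halve $h$ until $h\le\varepsilon$. Since $F_U\le F$, the final point has error at most $\varepsilon$.

In every stage $\ell=O(\log p)$, so the stage costs $O(p\,h^{-1/3}\log^{4/3}p)$ dot products. Summing the geometric series proves the theorem. ∎
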